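# Self-concordant functions as cumulant generating functions up to a bounded error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ and $\tau>0$. We ask whether, for every self-concordant function $\phi$ of $d$ variables, $\tau\phi$ lies within a bounded distance of the logarithm of the moment generating function of a positive measure. We prove that this holds if and only if $\tau\ge(d-1)/2$. For self-concordant barriers the exact condition is $\tau\ge(d-2)/2$. For fixed $d\ge1$ and $\tau\to\infty$, the worst distance over all self-concordant $\phi$ has order $\tau^{-1/2}(\ln\tau)^{-3/2}$. In dimension one its asymptotic constant is $\pi^3/12$.

## 1. Definitions. Earlier results. The problem.

For a non-zero positive Borel measure $\mu$ on $\mathbb R^d$, its moment generating function (MGF) is

$$\Theta_\mu(\lambda)=\int e^{\langle\lambda,x\rangle}\,\mu(dx).$$

If $\mu$ is the law of a random vector $\xi$, then $\phi_\xi=\ln\Theta_\mu$ is its cumulant generating function, called in [14] the *natural function* of $\xi$. Its Young–Fenchel transform $\phi_\xi^*$ is the exponent in the Chebyshev–Chernoff inequality.

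Ostrovsky and Sirota [14] reverse that inequality for $d=1$. Their bilateral results assume that $\phi_\xi$ lies between two prescribed functions or, in "Richter's case", equals a prescribed smooth convex function. They propose an extension to random vectors.

Hypotheses of this kind may be satisfied by no random variable. For example, $\phi_\xi(\lambda)=\lambda^p/p$ for $\lambda\ge1$ is impossible when $p>2$. The identity would extend analytically to all $\lambda>0$, and letting $\lambda\to0$ would give $\xi$ zero variance. So for a convex function $\Phi$ on an open convex set $\Omega$ we introduce the distance

$$\Delta(\Phi)=\inf_\mu\ \sup_{\lambda\in\Omega}|\ln\Theta_\mu(\lambda)-\Phi(\lambda)|. \tag{1.1}$$

If $0\in\Omega$ and $\Phi(0)=0$, then normalizing $\mu$ to a probability measure at most doubles the error.

The distance (1.1) is invariant under affine changes of variable. We use the standard smoothness condition with the same invariance [12], [13].

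**Definition 1.1.** The class $\mathcal S_d$ of *self-concordant* functions consists of the functions $\phi\in C^3(\Omega)$, with $\Omega\subset\mathbb R^d$ non-empty, open and convex, which have positive definite Hessian, tend to $+\infty$ at every boundary point of $\Omega$, and satisfy

$$|\phi'''(\lambda)[h,h,h]|\le2\|h\|_\lambda^3,\qquad \|h\|_\lambda^2:=\phi''(\lambda)[h,h]. \tag{1.2}$$

Such a function is a *$\nu$-barrier*, $\nu\ge1$, if also $\langle\phi'(\lambda),h\rangle^2\le\nu\|h\|_\lambda^2$ for all $\lambda,h$.

Put

$$\Delta_d(\tau)=\sup_{\phi\in\mathcal S_d}\Delta(\tau\phi),\qquad\tau>0 .$$

Since $\mathcal S_d$ is closed under multiplication by numbers $t\ge1$, the function $\Delta_d$ is non-increasing.

Bubeck and Eldan [3] showed that log-concave densities have self-concordant natural functions. We ask about the converse.

**For which $\tau$ is every $\tau\phi$, $\phi\in\mathcal S_d$, the logarithm of an MGF up to a bounded error, and how large is the error?**

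The closest earlier results that we know are of three kinds.

* On the line no threshold occurs. This goes back in substance to Erdős and Kővári [6], who matched the maximum modulus of an entire function, within constant factors, by a power series with non-negative coefficients.
* Exact representations on homogeneous cones are governed by Gindikin's theorem [7]. In particular, for $\tau>0$ the function $(t^2-|y|^2)^{-\tau}$ on the Lorentz cone in $\mathbb R^d$ is an MGF exactly when $\tau\ge(d-2)/2$. See also Scott and Sokal [15]. These results use the symmetry of the cone.
* For large $\tau$, the saddle-point density of Daniels [4] is the usual approximate solution. It can have infinite mass at our threshold (Remark 3.1).

**We show that for $d\ge2$ the answer is $\tau\ge(d-1)/2$, endpoint included. For barriers, the Lorentz-cone range $\tau>0$, $\tau\ge(d-2)/2$ is valid without any symmetry. For fixed $d$ we also find the exact order of $\Delta_d(\tau)$ as $\tau\to\infty$.**

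## 2. Auxiliary estimates. Equilibrium weights and separated sets.

For a differentiable convex function $\phi$ on $\Omega$, write

$$D(\lambda,s)=\phi(\lambda)-\phi(s)-\langle\phi'(s),\lambda-s\rangle\ge0 .$$

**Definition 2.1.** Let $b>0$. A finite set $I\subset\Omega$ is *$b$-separated as seen from $\lambda$* if

$$\langle s-\lambda,\ \phi'(s)-\phi'(s')\rangle\ge b$$

for every ordered pair of distinct points $s,s'\in I$. Put

$$Q_b(\tau)=\sup_{\lambda\in\Omega}\ \sup_I\ \sum_{s\in I}e^{-\tau D(\lambda,s)},$$

where the inner supremum is over all such sets.

**Proposition 2.1.** *If $\phi$ is convex and differentiable and $Q_b(\tau)<\infty$, then some positive measure $\mu$ satisfies*

$$e^{\tau\phi}\le\Theta_\mu\le2e^{b\tau}Q_b(\tau)\,e^{\tau\phi}\quad\text{on }\Omega. \tag{2.1}$$

The plan comes from potential theory: construct an equilibrium measure, then prove a maximum principle with a constant, as in Ugaheri [16]. The selection in Step 2 is a folklore argument for directed graphs.

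**Proof.** *Step 1: the weights.* Take distinct points $s_1,\dots,s_N\in\Omega$ and put $K_{ij}=e^{-\tau D(s_i,s_j)}$, so that $K_{ii}=1$. By Brouwer's theorem, the map

$$m\mapsto\Big(\big(1-\textstyle\sum_{j\ne i}K_{ij}m_j\big)_+\Big)_{i\le N}$$

has a fixed point $m\in[0,1]^N$. This point satisfies

$$\sum_jK_{ij}m_j\ge1\ \text{ for all } i,\quad\text{with equality if }m_i>0. \tag{2.2}$$

Each function $\phi(\lambda)-D(\lambda,s_j)$ is affine in $\lambda$. Hence

$$\Theta_N(\lambda):=e^{\tau\phi(\lambda)}\sum_jm_je^{-\tau D(\lambda,s_j)}$$

is the MGF of a positive measure $\mu_N$. By (2.2), $\Theta_N\ge e^{\tau\phi}$ at every $s_i$.

*Step 2: the upper bound.* Fix $\lambda\in\Omega$ and discard the indices with $m_j=0$. Put

$$T_j=D(\lambda,s_j),\qquad u_j=m_je^{-\tau T_j},\qquad a_{ij}=\langle s_i-\lambda,\phi'(s_i)-\phi'(s_j)\rangle .$$

Directly from the definition, $D(s_i,s_j)=T_j-T_i+a_{ij}$. The equality in (2.2) therefore reads

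$$\sum_ju_je^{-\tau a_{ij}}=e^{-\tau T_i}.$$

Draw an arrow $i\to j$ when $a_{ij}<b$. In particular $i\to i$. Then

$$\sum_{j:\,i\to j}u_j\le e^{b\tau}e^{-\tau T_i}. \tag{2.3}$$

For any non-empty set $A$ of indices, double counting gives

$$\sum_{i\in A}u_i\Big(\sum_{j\in A:\,i\to j}u_j-\sum_{j\in A:\,j\to i}u_j\Big)=0 .$$

So the bracket is non-negative for some $i\in A$. Select this $i$, and delete from $A$ every index joined to it by an arrow in either direction, including $i$ itself. By (2.3), the deleted $u$-mass is at most $2e^{b\tau}e^{-\tau T_i}$.

Start from the set of all indices and repeat until nothing is left. No arrow joins two distinct selected indices, so the selected points are $b$-separated as seen from $\lambda$. Thus

$$\Theta_N(\lambda)e^{-\tau\phi(\lambda)}=\sum_ju_j\le2e^{b\tau}Q_b(\tau).$$

*Step 3: the limit.* Let $(s_j)$ be dense in $\Omega$. Since $\Omega$ is open, Step 2 gives, for each $\lambda\in\Omega$, a number $\delta>0$ such that

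$$\sup_N\int e^{\langle\lambda,x\rangle+\delta|x|}\mu_N(dx)<\infty .$$

Hence a subsequence of $(\mu_N)$ converges vaguely to a measure $\mu$, and along it $\Theta_N\to\Theta_\mu$ pointwise on $\Omega$. The upper bound in (2.1) follows. The lower bound holds at every $s_j$, and so everywhere by continuity. Q.E.D.

**Remark 2.1.** For $d=1$ a separated set has at most two points, because the middle one of three slopes would violate Definition 2.1. So $Q_b(\tau)\le2$, and we recover the absence of a threshold on the line.

The next lemma uses Dudley's enclosing sphere [5]. For the exponent $(n-1)/2$ in approximation by polytopes, see also [11]. The lemma treats all sizes of $|v_i|$ in a single sum, and this is what gives the endpoint cases below.

**Lemma 2.1.** *Let $x_1,\dots,x_N$ lie in a ball of radius $a$ in an $n$-dimensional affine subspace of $\mathbb R^d$, $n\ge1$. Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\langle v_i,x_i-x_j\rangle\ge1$ for $i\ne j$. Then, for every $\tau\ge(n-1)/2$,*

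$$\sum_i(1+8a|v_i|)^{-\tau}\le2. \tag{2.4}$$

**Proof.** The case $N=1$ is trivial, so let $N\ge2$. Translate, project the $v_i$ onto the subspace, and rescale. We may then assume that $d=n$, $a=1$ and $|x_i|\le1$. The hypothesis forces $|v_i|\ge1/2$.

The ray from $x_i$ in the direction $v_i$ meets the sphere $\{|z|=2\}$ at a point $z_i=x_i+t_iv_i/|v_i|$ with $t_i\ge1$. For $z=z_i+h$ and $j\ne i$,

$$|z-x_j|^2-|z-x_i|^2\ \ge\ |x_i-x_j|^2+\frac2{|v_i|}-2|h|\,|x_i-x_j|\ \ge\ \frac2{|v_i|}-|h|^2 .$$

So every point of the cap $\{|z|=2,\ |z-z_i|^2<2/|v_i|\}$ is strictly closer to $x_i$ than to any other $x_j$. These caps are therefore disjoint.

A cap of chordal radius $r\le2$ on the unit sphere of $\mathbb R^n$ has normalized measure at least $\frac12(r/2)^{n-1}$ [2, Lemma 2.3]. Taking $r=(2|v_i|)^{-1/2}$, we get $\sum_i(8|v_i|)^{-(n-1)/2}\le2$. This implies (2.4). Q.E.D.

From now on $\phi\in\mathcal S_d$. We use two standard facts [12, Sections 4.1 and 4.2]. First, if $r=\|w\|_\lambda<1$, then

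$$\lambda+w\in\Omega,\qquad(1-r)\|h\|_\lambda\le\|h\|_{\lambda+w}\le(1-r)^{-1}\|h\|_\lambda . \tag{2.5}$$

Second, a $\nu$-barrier satisfies

$$\langle\phi'(s),s'-s\rangle\le\nu,\qquad s,s'\in\Omega. \tag{2.6}$$

Let $f(t)=\phi(\lambda+th)$ with $\|h\|_\lambda=1$. By (1.2), the function $(f'')^{-1/2}$ is 1-Lipschitz. So $f''(t)\ge(1+t)^{-2}$ for $t\ge0$ in the domain, and $f''(t)\le(1-t)^{-2}$ for $0\le t<1$. For $s=\lambda+rh\in\Omega$ with $r\ge0$, integration gives

$$D(\lambda,s)=\int_0^rtf''(t)\,dt\ge\ln(1+r)-1, \tag{2.7}$$

$$\frac{r^2}{2(1+r)}\le D(s,\lambda)\le-r-\ln(1-r), \tag{2.8}$$

where the last upper bound is for $r<1$.

**Lemma 2.2.** *Fix $\lambda\in\Omega$ and choose linear coordinates in which $\phi''(\lambda)$ is the identity. For $s\in\Omega$ put $v=s-\lambda$ and $x=\phi'(s)-\phi'(\lambda)$. Then*

$$D(\lambda,s)\ge\ln(1+|v|)+\tfrac12|x|-2. \tag{2.9}$$

**Proof.** Choose $w$ with $|w|=1/2$ and $\langle x,w\rangle=|x|/2$. By the definition of $D$,

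$$D(\lambda,s)=D(\lambda+w,s)+\tfrac12|x|-D(\lambda+w,\lambda).$$

By (2.8), $D(\lambda+w,\lambda)\le\ln2-1/2$. By (2.5), $1+\|v-w\|_{\lambda+w}\ge(1+|v|)/2$. So (2.7) gives

$$D(\lambda+w,s)\ge\ln(1+|v|)-\ln2-1.$$

It remains to note that $2\ln2+1/2<2$. Q.E.D.

## 3. Main result: the threshold. General self-concordant functions.

Let $A_d(t)$ be the average of $e^{t\theta_1}$ over $\theta$ in the unit sphere of $\mathbb R^d$, $d\ge2$. It increases for $t\ge0$. The density of $\theta_1$ is proportional to $(1-u^2)^{(d-3)/2}$, so Laplace's method gives

$$A_d(t)\sim\pi^{-1/2}\,2^{(d-3)/2}\,\Gamma(d/2)\ t^{-(d-1)/2}e^t,\qquad t\to\infty. \tag{3.1}$$

**Theorem 3.1.** *Let $d\ge2$.*

**A.** *If $\tau\ge(d-1)/2$, then $\Delta_d(\tau)<2d$.*

**B.** *If $0<\tau<(d-1)/2$, then $\Delta(\tau\phi)=\infty$ for some $\phi\in\mathcal S_d$.*

**C.** *At the threshold the order $d$ in part A is exact: $\Delta_d\big((d-1)/2\big)\ge(d-1)/14$.*

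**Proof. A.** By monotonicity it suffices to take $\tau=(d-1)/2\ge1/2$. Let $I$ be 1-separated as seen from $\lambda$, and use the notation of Lemma 2.2. For $k\ge1$, let $I_k$ consist of the points of $I$ with $k-1\le|x|<k$. Lemma 2.1, with $n=d$ and $a=k$, gives

$$\sum_{s\in I_k}(1+|v|)^{-\tau}\le2(8k)^\tau .$$

Now apply (2.9) and the inequality $ke^{-k/4}\le4/e$:

$$Q_1(\tau)\le2(8e^{5/2})^\tau\sum_{k\ge1}(ke^{-k/2})^\tau\le2(32e^{3/2})^\tau\sum_{k\ge1}e^{-k/8}\le16\,(32e^{3/2})^\tau .$$

The ratio of the two bounds in (2.1) is thus at most $32(32e^{5/2})^\tau\le32e^{6\tau}$. After multiplying $\mu$ by a constant, we obtain

$$\Delta(\tau\phi)\le\tfrac12\ln32+3\tau\le\tfrac32d+\tfrac14<2d .$$

**B and C.** Put $F(r)=r-\ln(1+r)$ and consider $F(|\lambda|)$ on $\mathbb R^{d+1}\setminus\{0\}$. Let $|\lambda|=r$, and let $h$ have radial component $h_1$ and tangential component $h_2$. Set $\alpha=h_1/(1+r)$ and $\beta^2=|h_2|^2/(1+r)$. The second and third derivatives in the direction $h$ are $\alpha^2+\beta^2$ and $-2\alpha^3-3\alpha\beta^2$. Condition (1.2) holds because

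$$(2\alpha^3+3\alpha\beta^2)^2\le4(\alpha^2+\beta^2)^3.$$

Restricting to a hyperplane, we find that

$$\phi_\epsilon(\lambda)=F\big(\sqrt{\epsilon^2+|\lambda|^2}\big),\qquad\lambda\in\mathbb R^d,$$

belongs to $\mathcal S_d$ for every $\epsilon>0$. It differs from $F(|\lambda|)$ by at most $\epsilon$. So it suffices to bound $\Delta(\tau F(|\cdot|))$ from below.

Suppose that $|\ln\Theta_\mu(\lambda)-\tau F(|\lambda|)|\le\eta$ on $\mathbb R^d$. Then $\Theta_\mu(\lambda)\le e^{\eta+\tau|\lambda|}$. Hence $\mu$ has mass at most $e^\eta$ and is supported in the ball of radius $\tau$. Averaging over the sphere $|\lambda|=r$ gives

$$e^{-\eta}e^{\tau r}(1+r)^{-\tau}\le e^\eta A_d(\tau r).$$

If $\tau<(d-1)/2$, this contradicts (3.1) as $r\to\infty$, which proves B.

If $\tau=(d-1)/2$, the same limit gives

$$e^{2\eta}\ge\frac{\sqrt\pi\,2^{1-\tau}\tau^\tau}{\Gamma(\tau+1/2)}\ge(e/2)^\tau .$$

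Here we used the Stirling-type bound $\Gamma(\tau+1/2)\le\sqrt{2\pi}(\tau/e)^\tau$. Thus $\eta\ge(d-1)(1-\ln2)/4>(d-1)/14$. Q.E.D.

**Remark 3.1.** The saddle-point density cannot give part A. For $\phi^*(x)=-\ln(1-|x|^2)$ it is, after rescaling $x$, proportional to

$$e^{-\tau\phi^*(x)}\sqrt{\det(\phi^*)''(x)}\asymp(1-|x|)^{\tau-(d+1)/2}.$$

At $\tau=(d-1)/2$ its mass is infinite.

## 4. Main result: the threshold. Barriers.

For a barrier, the gradients at a separated set can be moved onto hyperplanes without losing the separation. This lowers the dimension in Lemma 2.1 by one.

**Theorem 4.1.** *Let $d\ge2$ and $\tau>0$.*

**A.** *If $\tau\ge(d-2)/2$, then for every $\nu$-barrier $\phi\in\mathcal S_d$ there is a positive measure $\mu$ with*

$$e^{\tau\phi}\le\Theta_\mu\le C(d,\tau)\,\nu^{\tau+1}e^{\tau\phi}\quad\text{on }\Omega .$$

**B.** *If $\tau<(d-2)/2$, then $\Delta(\tau\phi)=\infty$ for the standard 2-barrier $\phi(t,y)=-\ln(t^2-|y|^2)$ of the Lorentz cone $\{t>|y|\}\subset\mathbb R\times\mathbb R^{d-1}$.*

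**Proof. A.** By Proposition 2.1 it suffices to estimate $Q_2(\tau)$. Let $I$ be 2-separated as seen from $\lambda$. Use the coordinates of Lemma 2.2 and write $p=\phi'(s)$. By (2.9), $I$ is the union of the classes

$$I_k=\{s\in I:\ k-1\le D(\lambda,s)-\ln(1+|v|)+2<k\},\qquad k\ge1 .$$

Fix $k$ and put $B=2k+2\nu$. We claim that

$$|p|\le B,\qquad|\langle p,v\rangle|\le B\qquad(s\in I_k). \tag{4.1}$$

The first bound follows from (2.9) and $|\phi'(\lambda)|\le\sqrt\nu$. The bound $\langle p,v\rangle\ge-\nu$ is (2.6).

For the remaining bound we may assume $R=|v|>0$. Put $f(t)=\phi(\lambda+tv/R)$. By (2.6), $Rf'(R/2)\le2\nu$. By (2.7),

$$R\big(f'(R)-f'(R/2)\big)\le2\int_{R/2}^Rtf''(t)\,dt\le2\big(D(\lambda,s)-\ln(1+R/2)+1\big)\le2k .$$

Since $\langle p,v\rangle=Rf'(R)$, this proves (4.1).

Suppose $I_k$ is non-empty. Set aside one of its points with the smallest $|p|$, and call its gradient $p_0$. Every other point of $I_k$ satisfies

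$$2\le\langle v,p-p_0\rangle\le2|v|\,|p|. \tag{4.2}$$

Put $a_l=B(1+1/B)^{-l}$ for $l\ge0$. Each of these other points has $a_{l+1}<|p|_\infty\le a_l$ for exactly one $l$. Let $\theta=a_l/|p|_\infty\in[1,1+1/B)$. Then $\theta p$ lies on one of the $2d$ faces of the cube $[-a_l,a_l]^d$. Group the points by $l$ and by face.

For two distinct points of one group, (4.1) gives

$$\langle v,\theta p-\theta'p'\rangle=\theta'\langle v,p-p'\rangle+(\theta-\theta')\langle v,p\rangle\ge2-1=1 .$$

So Lemma 2.1 applies to the group, with $n=d-1$ and $a=\sqrt d\,a_l$. By (4.2) we have $a|v|\ge1$, and hence $1+8a|v|\le9a|v|$. The sum of $|v|^{-\tau}$ over the group is therefore at most $2(9a)^\tau$. Adding up the groups and the point set aside,

$$\sum_{s\in I_k}(1+|v|)^{-\tau}\le1+4d\sum_{l\ge0}(9\sqrt d\,a_l)^\tau\le C_1(d,\tau)B^{\tau+1}.$$

Consequently

$$Q_2(\tau)\le C_1(d,\tau)\sum_{k\ge1}e^{\tau(3-k)}(2k+2\nu)^{\tau+1}\le C_2(d,\tau)\,\nu^{\tau+1}.$$

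**B.** Suppose that

$$\Theta(t,y)=\int e^{-tr+\langle y,z\rangle}\,\mu(dr,dz)$$

lies between two positive multiples of $(t^2-|y|^2)^{-\tau}$. It tends to zero along every ray in the cone, so $|z|\le r$ and $r>0$ for $\mu$-almost all $(r,z)$.

Choose $\beta$ with $\tau<\beta<\min(2\tau,(d-2)/2)$. By (3.1) in dimension $d-1$,

$$e^{-r}A_{d-1}\big((1-\epsilon)r\big)\le Ce^{-\epsilon r}r^{-\beta},\qquad r>0,\quad 0<\epsilon\le\tfrac12 .$$

Average $\Theta(1,y)$ over the sphere $|y|=1-\epsilon$. This gives

$$c\,\epsilon^{-\tau}\le\int e^{-\epsilon r}r^{-\beta}d\mu=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}\Theta(\epsilon+t,0)\,dt\le C'\epsilon^{\beta-2\tau}.$$

Since $\beta>\tau$, this fails as $\epsilon\to0$. Q.E.D.

**Remark 4.1.** Take $\tau=1$. Then $\Delta(\phi)<\infty$ for all self-concordant functions exactly when $d\le3$, and for all self-concordant barriers exactly when $d\le4$.

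## 5. Main result: the size of the error. Large multiples.

Write $\|f'''\|=\sup\{|f'''(y)[h,h,h]|:\ y\in\mathbb R^d,\ |h|=1\}$.

We need a Jackson inequality. There are a constant $J_d$ and a real kernel $K\in L^1(\mathbb R^d)$, with Fourier transform supported in the unit ball, such that

$$\|f-f*K_\omega\|_\infty\le J_d\,\omega^{-3}\|f'''\|,\qquad K_\omega(y)=\omega^dK(\omega y), \tag{5.1}$$

for all $f\in C_c^3(\mathbb R^d)$ and $\omega>0$. By Taylor's formula, any real Schwartz kernel will do whose transform equals 1 near the origin and is supported in the unit ball. For $d=1$, the Favard–Akhiezer–Krein kernel gives (5.1) with $J_1=\pi^3/24$ [1, Chapter V].

**Theorem 5.1.** *For every fixed $d\ge1$,*

$$\frac{\pi^3}{12}\le\liminf_{\tau\to\infty}\tau^{1/2}(\ln\tau)^{3/2}\Delta_d(\tau)\le\limsup_{\tau\to\infty}\tau^{1/2}(\ln\tau)^{3/2}\Delta_d(\tau)\le2J_d .$$

*In particular,*

$$\Delta_1(\tau)\sim\frac{\pi^3}{12}\ \tau^{-1/2}(\ln\tau)^{-3/2}.$$

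**Proof.** Put $\kappa=\tau^{-1/2}$ and $L=\ln\tau$. Fix $\epsilon\in(0,1/2)$ and let $\tau$ be large in terms of $d$ and $\epsilon$. Constants $C_d$ depend only on $d$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\epsilon$, but they are uniform in $\phi$ and in the points of $\Omega$.

**Upper bound.** Let $\Phi=\tau\phi$ and $H=\Phi''$. We split $e^\Phi$ into local pieces and approximate each piece by the MGF of a positive measure.

*Step 1: a partition of unity.* Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. For a positive definite matrix $A$ put

$$G(A,z)=c\,\sqrt{\det A}\ e^{-\epsilon\langle Az,z\rangle/2}\,\chi_0\big(\langle Az,z\rangle/L^2\big).$$

The constant $c=(1+o(1))(\epsilon/2\pi)^{d/2}$ is chosen so that $\int G(A,z)\,dz=1$. Define

$$W(\lambda)=\int_\Omega G(H(s),\lambda-s)\,ds .$$

We claim that, for $\langle H(\lambda)h,h\rangle=1$,

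$$|\partial_h^j(W-1)(\lambda)|\le C_d\,\kappa\,\epsilon^{(j-1)/2},\qquad0\le j\le3. \tag{5.2}$$

By affine invariance we may take $H(\lambda)=\mathrm{Id}$. By (2.5), only points $s=\lambda-z$ with $|z|\le2L$ contribute. All such points lie in $\Omega$ and satisfy $\|H(s)-\mathrm{Id}\|\le3\kappa|z|$. The mean value theorem in the variable $A$ gives

$$\big|(\partial_z^jG)(H(s),z)-(\partial_z^jG)(\mathrm{Id},z)\big|\le C_d\,\kappa|z|\,\epsilon^{(d+j)/2}e^{-\epsilon|z|^2/8}.$$

The integral of $(\partial_z^jG)(\mathrm{Id},z)$ is 1 for $j=0$ and 0 for $j\ge1$. Integrating in $z$ proves (5.2).

*Step 2: the local correction.* Fix $s\in\Omega$ and use the variable $y=H(s)^{1/2}(\lambda-s)$. Write

$$\tau D(\lambda,s)=\tfrac12|y|^2+g(y).$$

The function $g$ and its first two derivatives vanish at $0$. On the ball $|y|\le L^2$, its third derivatives in unit directions are bounded by $(2+o(1))\kappa$, by (1.2) and (2.5).

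Put $F=e^g/W-1$. By (5.2) and (2.5), on the same ball,

$$F^{(j)}(y)=O\big(\kappa(1+|y|)^{3-j}\big),\qquad0\le j\le3,$$

and the third derivatives of $F$ in unit directions are bounded by $(2+C_d\epsilon+o(1))\kappa$.

Take a smooth cutoff $\chi(y)=\chi_1(\ln|y|/\ln L)$ with values in $[0,1]$, where $\chi_1=1$ on $(-\infty,1]$ and $\chi_1=0$ on $[2,\infty)$. Then $\chi^{(j)}(y)=O(|y|^{-j}/\ln L)$ for $1\le j\le3$. By Leibniz's rule, $f=\chi F$ satisfies

$$\|f\|_\infty=O(\kappa L^6),\qquad\|f'''\|\le(2+C_d\epsilon+o(1))\kappa .$$

Choose $\omega^2=(1-2\epsilon)L$. By (5.1),

$$\|f-f*K_\omega\|_\infty\le\eta:=J_d\,(2+C_d\epsilon+o(1))\,\kappa\,\omega^{-3}. \tag{5.3}$$

*Step 3: a positive local measure.* Let $\widehat\Psi(\zeta)$ be $\exp\big(|\zeta|^2/(2-2\epsilon)\big)$ times a smooth radial cutoff, equal to 1 for $|\zeta|\le\omega$ and to 0 for $|\zeta|\ge\omega+1$. The norm $\|\Psi\|_1$ is bounded by a constant times the Sobolev $H^d$ norm of $\widehat\Psi$. Hence

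$$\|\Psi\|_1\le\omega^{O(1)}\exp\frac{(\omega+1)^2}{2-2\epsilon}\le\tau^{(1-\epsilon)/2+o(1)} .$$

So the function $\tilde f=f*K_\omega*\Psi$ satisfies $\|\tilde f\|_\infty\le\tau^{-\epsilon/2+o(1)}\le1$.

Let $X$ be a centered Gaussian vector with covariance $(1-\epsilon)\mathrm{Id}$. Taking Fourier transforms shows that

$$\mathbf E\,\tilde f\big(y+X/(1-\epsilon)\big)=(f*K_\omega)(y).$$

Define

$$P_s(y)=\mathbf E\Big[e^{\langle y,X\rangle}\Big(1+\tilde f\big(X/(1-\epsilon)\big)\Big)\mathbf 1_{|X|\le2L}\Big].$$

This is the MGF of a positive measure. The Gaussian shift $X\mapsto X+(1-\epsilon)y$ and (5.3) give, for $|y|\le L$,

$$\big|e^{-(1-\epsilon)|y|^2/2}P_s(y)-e^{g(y)}/W(\lambda)\big|\le\eta+2\,\mathbf P(|X|>L)=(1+o(1))\eta . \tag{5.4}$$

For all $y$ we also have

$$P_s(y)\le2\exp\min\big((1-\epsilon)|y|^2/2,\ 2L|y|\big). \tag{5.5}$$

*Step 4: summation.* Put

$$\Theta(\lambda)=c\int_\Omega e^{\Phi(\lambda)-\tau D(\lambda,s)}\,P_s\big(H(s)^{1/2}(\lambda-s)\big)\sqrt{\det H(s)}\,ds .$$

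The local construction depends continuously on $s$, and $\Phi(\lambda)-\tau D(\lambda,s)$ is affine in $\lambda$. Hence $\Theta$ is the MGF of a positive measure.

Split the integral for $e^{-\Phi}\Theta$ into two parts, with weights $\chi_0(|y|^2/L^2)$ and $1-\chi_0(|y|^2/L^2)$. By (5.4), the first part equals

$$\int_\Omega G(H(s),\lambda-s)\Big(\frac1{W(\lambda)}+\vartheta_s\Big)ds,\qquad|\vartheta_s|\le(1+o(1))\eta .$$

It therefore differs from 1 by at most $(1+o(1))\eta$.

In the second part $|y|\ge L/2$. Write $D=D(\lambda,s)$. By (2.8),

$$\tau D\ge\frac{|y|^2}{2(1+\kappa|y|)}\ge\frac{L^2}9 .$$

If $\kappa|y|\le\epsilon/2$, this gives $(1-\epsilon)|y|^2/2\le(1-\epsilon/2)\tau D$. Otherwise it gives $\tau D\ge\epsilon|y|/(5\kappa)\ge4L|y|$. In both cases (5.5) yields

$$e^{-\tau D}P_s(y)\le2e^{-\epsilon\tau D/2}\le2e^{-\epsilon L^2/36}e^{-(d+1)D}.$$

Use (2.9), the Cauchy–Schwarz inequality and the injective change of variable $s\mapsto x$:

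$$\int_\Omega e^{-(d+1)D}\sqrt{\det\phi''(s)}\,ds\le e^{2d+2}\Big(\int\frac{dv}{(1+|v|)^{2d+2}}\int e^{-(d+1)|x|}dx\Big)^{1/2}\le C_d .$$

So the second part is $O(\tau^{d/2}e^{-\epsilon L^2/36})=o(\eta)$.

We have proved that $|\ln\Theta-\Phi|\le(1+o(1))\eta$ on $\Omega$. Letting $\tau\to\infty$ and then $\epsilon\to0$ gives the upper bound.

**Lower bound.** Adding a quadratic form in the other variables shows that $\Delta_d\ge\Delta_1$. So let $d=1$.

We use the classical extremal function for (5.1), the Euler spline

$$\frac4\pi\sum_{k\ge0}\frac{\cos(2k+1)y}{(2k+1)^4}.$$

Its third derivative is $\operatorname{sign}\sin y$, and its value at $j\pi$ is $(-1)^j\pi^3/24$. Mollifying it gives a smooth periodic function $e_0$ with $|e_0'''|\le1$ and $e_0(j\pi)=(-1)^ja$, where $a\ge(1-\epsilon)\pi^3/24$.

Now take $\omega^2=(1+\epsilon)L$ and

$$\Phi(y)=\tfrac12y^2+2(1-\epsilon)\kappa\,\omega^{-3}e_0(\omega y).$$

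Then $\Phi''=1+o(1)$ and $|\Phi'''|\le2(1-\epsilon)\kappa$. Hence $\Phi/\tau\in\mathcal S_1$ for large $\tau$. At the points $y_j=j\pi/\omega$,

$$\Phi(y_j)=\tfrac12y_j^2+(-1)^j\alpha,\qquad\alpha=2(1-\epsilon)a\,\kappa\,\omega^{-3}.$$

For $0<\delta<1$ put $\beta_\delta=2\sum_{k\ge1}e^{-k^2\omega^2/(2+2\delta)}$. Apply Poisson summation separately to the even and the odd nodes. For every real $x$ this gives

$$\sum_{j\text{ even}}e^{xy_j-(1+\delta)y_j^2/2}\le\frac{1+\beta_\delta}{1-\beta_\delta}\sum_{j\text{ odd}}e^{xy_j-(1+\delta)y_j^2/2}.$$

Suppose that $|\ln\Theta_\mu-\Phi|\le\rho$. Integrating against $\mu(dx)$, we obtain

$$e^{2\alpha-2\rho}\sum_{j\text{ even}}e^{-\delta y_j^2/2}\le\frac{1+\beta_\delta}{1-\beta_\delta}\sum_{j\text{ odd}}e^{-\delta y_j^2/2}.$$

The ratio of the two sums tends to 1 as $\delta\to0$. Therefore

$$\rho\ge\alpha-O(e^{-\omega^2/2})=\alpha-O(\tau^{-(1+\epsilon)/2})=(1-o(1))\alpha .$$

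Letting $\tau\to\infty$ and then $\epsilon\to0$ gives the constant $\pi^3/12$. Q.E.D.

**Remark 5.1.** Since $\Delta_d$ is monotone, Theorems 3.1 and 5.1 determine it up to factors depending only on $d\ge2$. It is infinite for $\tau<(d-1)/2$, and

$$\Delta_d(\tau)\asymp\tau^{-1/2}\big(\ln(2+\tau)\big)^{-3/2}\qquad\text{for }\tau\ge(d-1)/2 .$$

## 6. Consequences and examples.

The first consequence supplies random vectors for a multidimensional form of Richter's case, up to a bounded error. The estimate (6.2) is the analogue of [14, Theorem 7.2] and follows by the usual exponential tilting. The new point is that $\xi$ exists.

**Corollary 6.1.** *Let $d\ge2$, $\tau\ge(d-1)/2$ and $\Phi=\tau\phi$, where $\phi\in\mathcal S_d$, $0\in\Omega$ and $\phi(0)=0$. Then there is a random vector $\xi$ with*

$$|\phi_\xi-\Phi|\le4d\ \text{ on }\Omega,\qquad\phi_\xi=\infty\ \text{ off }\Omega. \tag{6.1}$$

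*There is also a constant $R=R(d)$ with the following property. For $s\in\Omega$ put $x=\Phi'(s)$ and $H=\Phi''(s)$. Then*

$$\Big|\ln\mathbf P\big(|H^{-1/2}(\xi-x)|\le R\big)+\Phi^*(x)\Big|\le R\sqrt{\langle Hs,s\rangle}+4d+\ln2. \tag{6.2}$$

**Proof.** Normalizing a measure given by Theorem 3.1 A proves the bound on $\Omega$. If $\phi_\xi$ were finite at a point outside $\Omega$, convexity would bound it on the segment from $0$ to that point. This is impossible, because $\Phi\to\infty$ at the boundary.

Let $\mathbf P_s$ have density $e^{\langle s,\xi\rangle-\phi_\xi(s)}$ with respect to $\mathbf P$, and put $Z=H^{-1/2}(\xi-x)$. By (6.1) and (2.8),

$$\mathbf E_s\,e^{\langle y,Z\rangle}\le e^{8d+1}\qquad\text{for }|y|\le1/4.$$

Hence $\mathbf P_s(|Z|\le R)\ge1/2$ for some $R=R(d)$. On this event, the logarithm of the density differs from $\Phi^*(x)=\langle s,x\rangle-\Phi(s)$ by at most $R\sqrt{\langle Hs,s\rangle}+4d$. Q.E.D.

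One can also prescribe the Chernoff exponent itself.

**Corollary 6.2.** *Let $d\ge2$ and $\tau\ge(d-1)/2$. Let $\psi\in\mathcal S_d$ attain its minimum, equal to $0$. Then some random vector $\xi$ satisfies $|\phi_\xi^*-\tau\psi|\le4d$ on the domain of $\psi$, and $\phi_\xi^*=\infty$ elsewhere.*

**Proof.** The Young–Fenchel transform preserves $\mathcal S_d$ [13, Section 2.4], and $\psi^*(0)=0$. Apply Corollary 6.1 to $\phi=\psi^*$, divide the resulting vector by $\tau$, and take transforms in (6.1). Q.E.D.

**Example 6.1.** Let $p$ be a homogeneous hyperbolic polynomial of degree $m$ in $d\ge2$ variables. Suppose that it is positive on a hyperbolicity cone $\Omega$ containing no line. Güler [8] proved that $-\ln p$ is an $m$-barrier on $\Omega$.

By Theorem 4.1, for every $\tau>0$ with $\tau\ge(d-2)/2$ there is a positive measure $\mu$ with

$$p^{-\tau}\le\Theta_\mu\le C(d,\tau)\,m^{\tau+1}p^{-\tau}\quad\text{on }\Omega .$$

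For $\tau\ge(d-1)/2$, Theorem 3.1 allows the factor $e^{4d}$, whatever the degree. By Theorem 4.1 B, no positive exponent below $(d-2)/2$ works for all such $p$, even with a factor depending on $p$.

Whether a negative power of $p$ is *exactly* an MGF is a separate question, studied in [9], [10], [15]. We do not address it here.

## 7. Concluding remarks.

We have not determined the asymptotic constant in Theorem 5.1 for $d\ge2$, nor the best dependence on $\nu$ in Theorem 4.1. It would also be useful to have estimates for $\Delta_d(\tau)$ that are sharp in both variables, joining the order $d$ at the threshold to the decay in Theorem 5.1.
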